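# Chained Least Median of Squares Regression: A Two-Thirds Law for Leverage Points

Claude

*Autonomous unpublished manuscript*

The breakdown theorem for least median of squares assumes general position. Without that assumption, each linear function of the coefficients has its own maximal breakdown point. This article asks how much of all these maxima a single fit can attain when the explanatory variables, as well as the responses, may be corrupted. A chained version of least median of squares attains at least two thirds of every one of them, at every sample of full rank, and keeps the maximal breakdown point for the whole vector. No larger constant is valid in all dimensions: with $p\ge3$ parameters, no measurable, regression and affine equivariant estimator can guarantee more than $2/(3-2^{-[(p-1)/2]})$ as the sample size $n$ grows. Moreover, below 25% of contamination, the worst-case guarantees of any such estimator are matched by those of some chain, up to $n/(2p)+p^2$ observations.

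KEY WORDS: Affine equivariance; Breakdown point; Dummy variables; Leverage points; Robust regression.

## 1. INTRODUCTION

Consider the linear model $y_i=x_i\theta+e_i$ $(i=1,\ldots,n)$, where the $x_i$ are row vectors of length $p$, and write $r_i(\theta)=y_i-x_i\theta$. The *breakdown point* of an estimator (Hampel 1971; Donoho and Huber 1983) is the least fraction of the observations whose replacement can carry the estimate beyond all bounds. The replacement may affect $x_i$ as well as $y_i$, and thereby create *leverage points*.

The repeated median of Siegel (1982) has a breakdown point near 50%, but it depends on the coordinates chosen for the $x_i$. Rousseeuw (1984) removed this defect with the *least median of squares* (LMS). His main theorem says that the LMS has breakdown point $([n/2]-p+2)/n$ when $p>1$ and the data are in general position, meaning that any $p$ of the $x_i$ are linearly independent. (Square brackets denote the integer part.) He also noted that minimizing a slightly higher order statistic of the squared residuals gives $([(n-p)/2]+1)/n$, which no regression equivariant estimator can exceed.

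General position usually fails when the model contains factors, replicates, or fixed effects. The maximal breakdown point for such designs was studied by Davies (1993), Müller (1995), and Mili and Coakley (1996); see also Davies and Gather (2005). Trimmed estimators attain it if the amount of trimming is adapted to the uncontaminated design. When the design cannot be corrupted, certain M estimators attain it too (Mizera and Müller 1999).

That maximum is governed by the least well supported coefficient. A dummy variable that is nonzero only five times limits it to $3/n$, although the other coefficients may be able to withstand almost $n/2$ outliers. One should therefore look at each linear function $c\theta$ separately. Müller (1995, 1997) treated linear aspects of $\theta$ that are prescribed in advance, with the trimming adapted to the aspect. Halder, Reiffers-Masson, Aïssa-El-Bey, and Thoppe (2025) showed that one fit recovers all recoverable linear functions, provided the design is uncorrupted and the good data are free of noise.

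What can a single fit achieve for all $c$ under the contamination of Rousseeuw's theorem, where leverage points are allowed? Section 3 shows that minimizing any one order statistic of the squared residuals may deliver only a fraction $O(n^{-1/2})$ of the maximum for some coefficient. We shall see that the best fraction valid in all dimensions is exactly $2/3$.

The estimator starts from a narrow strip and enlarges it, without changing the fit at the observations it keeps. A *chain* is a sequence of integers $n/2>m_1>\cdots>m_L\ge0$. For $l=1,\ldots,L$, its $l$th *link* $(\theta^{(l)},\delta_l,H_l)$ is a triple $(\theta,\delta,H)$, with $H\subset\{1,\ldots,n\}$, that minimizes $\delta$ subject to

$$|H|=n-m_l,\qquad |r_i(\theta)|\le\delta\quad\text{for all } i\in H, \tag{1.1}$$

and, if $l>1$, also subject to

$$x_i\theta=x_i\theta^{(l-1)}\quad\text{for all } i\in H \text{ such that } i\in H_{l-1}\text{ or }|r_i(\theta^{(l-1)})|<\delta. \tag{1.2}$$

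We call $\theta^{(L)}$ a *chained LMS* solution. The *full chain* runs through all integers from $[(n-1)/2]$ down to 0. It has no tuning constant, and its first link is the LMS (with the upper median if $n$ is even).

Section 2 gives the guarantees of these estimators and proves two converses. Sections 3 and 4 contain examples and related methods.

## 2. PROPERTIES OF THE CHAINED METHOD

A sample has *full rank* if its $x_i$ span $\mathbb R^p$. Nothing else is assumed about the original sample, and nothing at all about the corrupted one. In particular, the $x_i$ may be repeated or zero.

An estimator $T$ is *regression equivariant* if replacing each $y_i$ by $y_i+x_iv$ adds $v$ to $T$. It is *affine equivariant* if replacing each $x_i$ by $x_iW$, with $W$ nonsingular, turns $T$ into $W^{-1}T$. We call $T$ *regular* if, on the samples of full rank, it has both properties and is Borel measurable. Proofs are collected in the Appendix.

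**Lemma 1.** *Every chain has a solution at every sample. At a sample of full rank, the closed convex hull of the solutions contains a unique point with the smallest sum of squared residuals. This point defines a regular estimator, which is also scale equivariant and permutation invariant.*

This point will be called the chained LMS estimate. At samples of lower rank, any solution may be used.

For a sample $X$ of full rank and a row vector $c\ne0$, let $\epsilon_c^*(T,X)$ be the smallest $m/n$ such that $cT(X')$ is unbounded over the samples $X'$ obtained by replacing at most $m$ observations of $X$. Put

$$d_c(X)=\min_{v:\,cv\ne0}\#\{i:x_iv\ne0\},\qquad d(X)=\min_{c\neq 0}d_c(X). \tag{2.1}$$

Thus $d_c$ is the least number of observations whose deletion leaves $c$ outside the span of the remaining $x_i$. In general position, $d_c=n-p+1$ for all $c$. Every regression equivariant $T$ satisfies

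$$\epsilon_c^*(T,X)\le\epsilon_c^{\max}(X):=\frac{[(d_c(X)+1)/2]}{n}. \tag{2.2}$$

This is the familiar bound (Rousseeuw 1984, Remark 1; Müller 1995, 1997). To see it, take $v$ attaining (2.1) and split the indices with $x_iv\ne0$ into two nearly equal parts. Adding $tx_iv$ to the responses in one part, or subtracting it in the other, gives two samples whose estimates differ by $tv$.

Given a chain and an integer $0\le m\le m_1$, let $m^+$ be the smallest member of the chain that is at least $m$. Let $m^-$ be the largest member below $m$, or 0 if there is none.

**Theorem 1.** *Let $X$ have full rank, let $c\neq0$ and $m\le m_1$, and suppose that*

$$\text{(a)}\quad m+m^++m^-<d_c(X)\qquad\text{or}\qquad\text{(b)}\quad m+m^+<d(X).$$

*Then every chained LMS solution $\hat\theta$, at every sample obtained by replacing at most $m$ observations of $X$, satisfies*

$$|c\hat\theta-c\theta^\circ|\le K\max_i|y_i-x_i\theta^\circ|\quad\text{for all }\theta^\circ\in\mathbb R^p. \tag{2.3}$$

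*The maximum is taken over the original sample, and $K$ depends only on $c$, $L$, and the original $x_i$.*

The bound passes to the closed convex hull of the solutions, so it holds for the estimate of Lemma 1. It includes an exact fit property: if the original data lie on $y=x\theta^\circ$, then $c\hat\theta=c\theta^\circ$.

For the single link $m_1=[(n-1)/2]$, general position, and $p>1$, Theorem 1 gives the lower bound $([n/2]-p+2)/n$ of Rousseeuw's theorem. The single link $m_1=[(d_c-1)/2]$ shows that (2.2) is sharp for each given pair $(X,c)$. The full chain handles all pairs together.

**Corollary 1.** *Let $T$ be the estimator of the full chain. For every $X$ of full rank and every $c\ne0$,*

$$\epsilon_c^*(T,X)\ge\frac{[d_c(X)/3]+1}{n}\ge\frac23\,\epsilon_c^{\max}(X). \tag{2.4}$$

*The breakdown point of the whole vector $T$ is $[(d(X)+1)/2]/n$, the largest possible for a regression equivariant estimator.*

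*Remark 1.* The loss in (2.4) is due to leverage points. If only $\ell$ of the replaced observations have their $x_i$ changed, the proof shows that (a) may be weakened to $\max(m+m^+,\ \ell+m^++m^-)<d_c$. For the full chain, then, an outlying response uses up two units of $d_c$, and a leverage point uses up three.

The next theorem shows that the third unit cannot be avoided. For the rest of this section let $p\ge3$, and put

$$k=[(p-1)/2],\qquad \lambda=k^2+k,\qquad N=[(n-1)/4].$$

**Theorem 2.** *Suppose that $q=[N/2^k]$ exceeds $k^2$. For every regular estimator $T$ there are a sample $X$ of full rank, a vector $c\neq0$, and an integer $m$ with $2^{k-1}q\le m\le2^kq$, such that*

$$\epsilon_c^*(T,X)\le m/n\qquad\text{and}\qquad d_c(X)\ge(3-2^{-k})m-\lambda .$$

*Consequently, for fixed $p$ and $n\to\infty$,*

$$\frac23\ \le\ \sup_{T\ \mathrm{regular}}\ \inf_{X,\,c}\ \frac{\epsilon_c^*(T,X)}{\epsilon_c^{\max}(X)}\ \le\ \frac{2}{3-2^{-k}}+O(1/n). \tag{2.5}$$

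The limiting upper bound is $4/5$ for $p=3$ and $8/11$ for $p=5$, and it approaches $2/3$ geometrically in $p$. The obstruction occurs at substantial contamination levels, between about 12.5% and 25%. By affine equivariance, $c\theta$ may be taken to be the first coefficient.

One may prefer to do better than $2/3$ at some contamination levels and worse at others. To describe such compromises, define the *breakdown profile*

$$f_T(m)=\max\{d_c(X):\ X\text{ of full rank},\ c\ne0,\ \epsilon_c^*(T,X)\le m/n\}, \tag{2.6}$$

where the maximum of the empty set is 0. Every linear function with $d_c>f_T(m)$ is safe against $m$ outliers, so a small profile is desirable. By Theorem 1, the profile of a chain is at most $m+m^++m^-$ for $m\le m_1$. Below 25% of contamination, these are approximately the only compromises available.

**Theorem 3.** *Let $n\ge5$. For every regular estimator $T$ there is a chain with $m_1=N$, whose estimator $T'$ satisfies*

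$$f_{T'}(m)\le m+m^++m^-\le f_T(m)+\frac{n}{2p}+p^2\qquad(1\le m\le N).$$

The error is negligible relative to $n$ when $p\to\infty$ and $p^2/n\to0$. Theorems 2 and 3 both follow from one inequality for profiles.

**Lemma 2.** *Let $T$ be regular. Let $N\ge w_0\ge w_1\ge\cdots\ge w_k>k^2$ be integers, and put $w_{k+1}=0$. Then there is a $j\in\{0,\ldots,k\}$ such that*

$$f_T(m)\ge m+w_0+w_{j+1}-\lambda\quad\text{for all } m\text{ with } w_j\le m\le N. \tag{2.7}$$

The proof constructs one sample that can be read in $k+2$ ways as a corrupted version of another. Each reading bounds certain linear functions of the residuals, and these bounds turn out to be incompatible.

## 3. EXAMPLES

The first example shows that one link is not enough. Take two groups, with $x_i=(1,0)$ for $q\ge3$ observations and $x_i=(0,1)$ for the other $n-q$, where $n\ge3q$. The two coefficients have $d_c=q$ and $d_c=n-q$. Let the responses in the second group be distinct, and let any two responses in the first group differ by more than the range of the second. Consider a single link with any $m_1<n/2$, and put $h=n-m_1$.

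If $m_1\ge q-2$, change two responses of the first group to a large value $t$. A set $H$ containing these two needs only $h-2$ observations of the second group. A set containing neither needs $h-1$ of them, or else two original observations of the first group, and either choice requires a strictly larger $\delta$. Hence the first coefficient of every solution is $t+O(1)$, and two outliers cause breakdown.

If $m_1<q-2$, change $m_1+1$ responses of the second group to $t$. Every $H$ then contains a changed and an unchanged member of that group, so the second coefficient is $t/2+O(1)$. Fewer than $q$ outliers cause breakdown.

For $q=[\sqrt n\,]$, every single link therefore has $\epsilon_c^*/\epsilon_c^{\max}=O(n^{-1/2})$ for one of the two coefficients. This includes the LMS. For the full chain both ratios are at least $2/3$.

The second example is the fixed effects panel model, whose robust estimation was studied by Bramati and Croux (2007). There are $J$ units, each observed $t\ge2$ times and each with its own intercept, together with $q$ covariates whose values have a joint density. Thus $n=Jt$ and $p=J+q$. Let $J$ be large.

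Suppose that $v$ has a nonzero slope part. A unit in which $x_iv$ vanishes $s\ge1$ times supplies $s-1$ differences of covariate vectors orthogonal to that part. With probability one there can be at most $q-1$ such differences altogether, so $x_iv$ vanishes at most $p-1$ times. Since $d_c\le n-p+1$ at every sample of full rank, each slope has $d_c=n-p+1$. Each intercept has $d_c=t$.

The ordinary breakdown point of any regression equivariant estimator therefore tends to zero as $J\to\infty$. Nevertheless, the full chain gives every slope a limiting breakdown point of at least $(t-1)/(3t)$. If the panel structure is known, one can do better with the two links

$$m_2=[(t-1)/2],\qquad m_1=[(n-p-m_2)/2].$$

By Theorem 1, every intercept then has its maximal breakdown point, and the breakdown point of every slope tends to its maximal limit $(t-1)/(2t)$. This holds even when the outliers have false covariates and false unit labels.

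## 4. RELATED APPROACHES

Growing a subset from a robust start is the idea of the forward search (Hadi and Simonoff 1993; Atkinson 1994). There the model is refitted freely at each step. Here it is constraint (1.2) that prevents later steps from undoing earlier ones. The numbers $d_c$ correspond to the separation vector of a code with unequal error protection (Dunning and Robbins 1978). The vectors $c$ with $d_c>2m$, together with zero, form the robust subspace of Halder et al. (2025). In both of those settings the matrix is known, whereas Theorems 2 and 3 depend on the possibility of corrupting it.

Affine equivariance matters in Theorem 2 if only the $p$ coordinates are of interest. To see this, fix $c$. Call an index set $I$ *elemental* if its $x_i$ are linearly independent and $c=\sum_I a_ix_i$ for some numbers $a_i$, and give it the value $\sum_Ia_iy_i$. Call a set $G$ *reliable* if it contains an elemental set after any deletion of at most $n-|G|$ indices. To a reliable $G$ attach the smallest interval containing the values of its elemental subsets.

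If $G$ and $G'$ are reliable and $|G|\le|G'|$, then $G\cap G'$ arises from $G$ by deleting at most $n-|G|$ indices. It contains an elemental set, so the two intervals meet. Hence all the intervals have a nonempty intersection, and we estimate $c\theta$ by its midpoint. (Adaptation by intersecting intervals goes back to Lepski 1990.) If $2m<d_c(X)$, the set of $n-m$ unchanged observations is reliable, so the estimate lies between the extreme elemental values of $X$.

Applied to each coordinate, this gives a regression and scale equivariant estimator that attains (2.2) for all $p$ coefficients at every sample of full rank. Like the repeated median, it depends on the coordinate system. Rousseeuw showed that, in general position, affine equivariance can be added at no cost in breakdown point. By (2.5), for general designs in high dimensions the worst-case cost is one third.

Chaining does not cure the low efficiency of the LMS, but a standard switching device does. (On the compatibility of efficiency and high breakdown, see Davies 1993.) Use least squares whenever its largest absolute residual is at most $\delta_1\log n$, and the chained estimate otherwise. Since $\delta_1$ is at most the maximum in (2.3), inequality (A.1) below shows that Theorem 1 survives with a larger $K$, now depending on $n$ as well. For independent $N(0,\sigma^2)$ errors, fixed $p$, and a small enough constant $a>0$,

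$$P(\delta_1\le a\sigma)\le2^nP(\chi^2_{n-m_1-p}\le na^2)\to0 .$$

The largest least squares residual is $O_P(\sigma\sqrt{\log n})$, so least squares is selected with probability tending to one.

Some limitations remain. The constant $K$ in the proof grows exponentially with the number of links and is not meant as a practical error bound. No efficient algorithm for large $p$ is offered. Theorems 2 and 3 concern estimators defined on all designs, and we do not prove them for the subclass with a prescribed intercept column. We also leave open the exact limit in (2.5) for fixed $p$, and the best profiles above 25% of contamination.

## APPENDIX

### Proof of Lemma 1

The constraints can always be met: take $\theta=\theta^{(l-1)}$ (any $\theta$ if $l=1$) and $\delta$ large. For fixed $H$, condition (1.2) is a linear equation when $i\in H\cap H_{l-1}$. For the other $i\in H$, it requires either that equation or the inequality $\delta\le|r_i(\theta^{(l-1)})|$. So the feasible pairs $(\theta,\delta)$ form a finite union of closed polyhedra. On each nonempty one, the linear function $\delta$ is bounded below by zero and attains its minimum.

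At full rank, the sum of squared residuals is strictly convex and tends to infinity with $\|\theta\|$. It therefore has a unique minimizer on a nonempty closed convex set. The whole construction can be expressed in terms of residuals, is homogeneous in them, and treats the indices symmetrically. This gives the equivariance and invariance properties.

Finally, by Carathéodory's theorem, the convex hull consists of the convex combinations of $p+1$ solutions. The graph of the estimator is thus defined by a first-order formula in polynomial inequalities. By the Tarski–Seidenberg theorem it is semialgebraic, so the estimator is Borel measurable. ∎

### Proof of Theorem 1

Subtracting the fit $\theta^\circ$ from both samples, we may assume $\theta^\circ=0$. Put $s=\max_i|y_i|$ for the original sample. Let $G$ be a set of $n-m$ indices of unchanged observations. The links are those of the corrupted sample, but $x_i$ always denotes an original row.

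Let $\kappa_c$ be the largest sum of the absolute coefficients of $c$ in a basis chosen from the $x_i$. Put $\kappa=\max_i\kappa_{x_i}\ge1$ and $\Lambda=(3\kappa)^{p+1}$. Given an index set $A$, take a maximal independent subset of its rows and complete it to a basis from the $x_i$. This shows that

$$|cv|\le\kappa_c\max_{i\in A}|x_iv|\quad\text{if } c\in\operatorname{span}\{x_i:i\in A\}. \tag{A.1}$$

It also shows that for every $v$ there is a $v'$ with

$$x_iv'=x_iv\quad(i\in A),\qquad \max_{1\le i\le n}|x_iv'|\le\kappa\max_{i\in A}|x_iv|. \tag{A.2}$$

Indeed, prescribe $x_iv'=x_iv$ on the independent subset and $x_iv'=0$ on the rest of the basis. A maximum over an empty $A$ is read as zero.

**1.** We first prove that

$$\delta_l\le\Lambda^{l-1}s\quad\text{whenever } m_l\ge m. \tag{A.3}$$

For $l=1$, use $\theta=0$ and any $H\subset G$ of the required size. Let $l>1$, and assume (A.3) for $l-1$. For $j=0,\ldots,p+1$ put

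$$t_j=(3\kappa)^j\Lambda^{l-2}s,\qquad A_j=\{i\in G:|r_i(\theta^{(l-1)})|\le t_j\}.$$

The spans of the rows indexed by the $A_j$ are $p+2$ nested subspaces of $\mathbb R^p$. Hence, for some $j\le p$, the sets $A_j$ and $A_{j+1}$ give the same span.

Apply (A.2) to $A_j$ and $v=\theta^{(l-1)}$, and call the result $\theta$. Then $x_i\theta=x_i\theta^{(l-1)}$ on all of $A_{j+1}$. Since $t_j\ge s$,

$$|r_i(\theta)|\le s+\kappa(t_j+s)\le t_{j+1}\qquad(i\in G).$$

Take $\delta=t_{j+1}$ and any $H\subset G$ of size $n-m_l$. Then (1.1) holds. An index $i\in H\setminus A_{j+1}$ has $|r_i(\theta^{(l-1)})|>\delta\ge\delta_{l-1}$, so it is not in $H_{l-1}$, and (1.2) asks nothing of it. The triple is therefore feasible, and $\delta_l\le t_{p+1}=\Lambda^{l-1}s$.

From now on, let $l$ be the index with $m_l=m^+$.

**2.** Assume (a). The set $G\cap H_l$ omits at most $m+m^+<d_c$ indices, so $c$ lies in the span of its rows. By (A.1) and (A.3),

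$$|c\theta^{(l)}|\le\kappa_c(\delta_l+s)\le2\kappa_c\Lambda^{l-1}s.$$

For $j>l$, condition (1.2) gives $x_i(\theta^{(j)}-\theta^{(j-1)})=0$ on $G\cap H_{j-1}\cap H_j$. This set omits at most

$$m+m_{j-1}+m_j\le m+m^++m^-<d_c$$

indices. Hence $c\theta^{(j)}=c\theta^{(j-1)}$, and so $c\theta^{(L)}=c\theta^{(l)}$.

In the argument for $j>l$, the set $G$ may be replaced by the set of all indices whose $x_i$ is unchanged. This proves Remark 1.

**3.** Assume (b). For every $j\ge l$ the set $G\cap H_j$ omits fewer than $d$ indices, so its rows span $\mathbb R^p$. Put $R_j=\max_{i\in G}|r_i(\theta^{(j)})|$. Applying (A.1) with each $x_i$ in place of $c$ gives

$$R_j\le s+\kappa(\delta_j+s). \tag{A.4}$$

We claim that $R_j\le\Lambda^js$ for all $j\ge l$. For $j=l$ this follows from (A.3) and (A.4). Let $j>l$. If $\delta_j\le\Lambda^{j-1}s$, it follows from (A.4) again. Otherwise $\delta_j>R_{j-1}$, so (1.2) applies to every $i\in G\cap H_j$. Then $\theta^{(j)}=\theta^{(j-1)}$ and $R_j=R_{j-1}$, which proves the claim.

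Finally, (A.1) gives $|c\theta^{(L)}|\le\kappa_c(R_L+s)$. Thus (2.3) holds in both cases with $K=2\kappa_c\Lambda^L$. ∎

### Proof of Corollary 1

For the full chain and $1\le m<n/2$, we have $m^+=m$ and $m^-=m-1$. Condition (a) becomes $3m\le d_c$, and condition (b) becomes $2m<d$. Each of these implies $m<n/2$, because $d\le d_c\le n$.

Condition (a) gives the first inequality of (2.4), and the second follows from $[d_c/3]+1\ge(d_c+1)/3$. Condition (b), applied to all coordinates, shows that the breakdown point of the vector is at least $[(d+1)/2]/n$. By (2.2) it cannot be larger. ∎

### Proof of Lemma 2

Suppose the lemma is false. Then for each $j=0,\ldots,k$ there is an integer $\mu_j$ with

$$w_j\le\mu_j\le N,\qquad f_T(\mu_j)<\mu_j+w_0+w_{j+1}-\lambda. \tag{A.5}$$

**1. Residual spaces.** For a sample $Z$ of full rank, let $\mathcal R(Z)$ be the set of all its residual vectors $(r_1(\theta),\ldots,r_n(\theta))$. This is an affine subspace of $\mathbb R^n$ of dimension $p$. Its *directions*, the differences of its elements, are the vectors $(x_iv)_{i\le n}$. Let $\hat r(Z)\in\mathcal R(Z)$ be the residual vector of $T(Z)$. We shall use the following principle.

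(P) *Let $G$ be a set of $n-\mu$ indices. Let $\mathcal A\subset\mathbb R^G$ be an affine subspace of dimension $p$, and let $\phi$ be a linear function on $\mathbb R^G$. Suppose that every direction of $\mathcal A$ on which $\phi$ is nonzero has more than $f_T(\mu)-\mu$ nonzero entries. Then $\phi(\hat r(Z)|_G)$ is bounded over all $Z$ with $\mathcal R(Z)|_G=\mathcal A$.*

To prove (P), fix observations $(x_i,y_i)_{i\in G}$ whose residual space is $\mathcal A$. Their rows have rank $p$. Any $Z$ as in (P) has, on $G$, a design matrix with the same column space, and a response vector that differs from the fixed one by an element of that space. So an affine and a regression transformation turn $Z$ into a sample $Z'$ that contains the fixed observations. By equivariance, $\hat r(Z')=\hat r(Z)$. Define $c$ by $cv=\phi((x_iv)_{i\in G})$. Then

$$\phi(\hat r(Z)|_G)=\phi((y_i)_{i\in G})-cT(Z').$$

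If $c=0$, this is constant. Otherwise, complete the fixed observations to a sample $X$ by putting $(c,0)$ in each of the other $\mu$ positions. By hypothesis, $d_c(X)>f_T(\mu)$. Every $Z'$ arises from $X$ by at most $\mu$ replacements, so $cT(Z')$ is bounded by (2.6). This proves (P).

**2. A family of samples.** Choose four disjoint blocks of $N$ indices each. At least one index lies outside them. Let $A$ and $B$ consist of the first $w_0$ indices of the first and second block, respectively. For $1\le j\le k$, let $E_j$ consist of the first $w_j$ indices of the third block if $j$ is odd, and of the fourth block if $j$ is even. Put $E_0=E_1$.

Let $\Omega$ be the dense open set of tuples $\omega=(g_0,\ldots,g_k)$ of linearly independent row vectors in $\mathbb R^{k+1}$. For column vectors $a=(a_0,\ldots,a_k)^t$ and $b=(b_0,\ldots,b_k)^t$, put

$$z_0=g_1b,\qquad z_j=g_j(a+b)\quad(1\le j\le k).$$

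Let $u$ be a free real number if $p=2k+2$, and let $u=0$ if $p=2k+1$. Define $r\in\mathbb R^n$ by

$$r_i=\begin{cases}\sum_{\nu=0}^ka_\nu i^\nu,& i\in A,\\[2pt] \sum_{\nu=0}^kb_\nu i^\nu,& i\in B,\\[2pt] \sum_{j:\,i\in E_j}z_j\,i^j,& i\in E_0\cup\cdots\cup E_k,\\[2pt] u,&\text{otherwise.}\end{cases} \tag{A.6}$$

A nonzero polynomial of degree at most $k$ has at most $k$ roots. Also, each $E_j$ splits into at most $k$ pieces on which the set $\{l:i\in E_l\}$ is constant, and on each piece $r_i$ is a polynomial in $i$ having $z_j$ as a coefficient. This yields two facts.

(F1) If $a\ne0$, then $r$ has at least $w_0-k>0$ nonzero entries in $A$. The same holds for $b$ and $B$.

(F2) If $z_j\ne0$, then $r$ has at least $|E_j|-k^2>0$ nonzero entries in $E_j$.

Let $\mathcal R_\omega$ be the set of vectors (A.6) with

$$g_0(a+b)=2. \tag{A.7}$$

Its directions are the vectors (A.6) with $g_0(a+b)=0$. Because the $g_j$ are independent, $\mathcal R_\omega$ is freely parametrized by $(b,z_1,\ldots,z_k)$, together with $u$ if $p$ is even. The same is true with $a$ in place of $b$. By (F1) and (F2), its dimension is $p$.

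Using the first parametrization as $\theta$, we obtain a sample $Z_\omega$ of full rank with $\mathcal R(Z_\omega)=\mathcal R_\omega$, depending continuously on $\omega\in\Omega$. Let $\hat a(\omega)$ and $\hat b(\omega)$ be the values of $a$ and $b$ belonging to $\hat r(Z_\omega)$. They are Borel functions on $\Omega$, and they satisfy (A.7).

**3. Bounds that do not involve one of the $g_j$.** Put

$$F_j(\omega)=\max(|g_{j+1}\hat a|,|g_{j+1}\hat b|)\quad(0\le j<k),\qquad F_k(\omega)=\max(\|\hat a\|,\|\hat b\|).$$

We claim that $F_j$ stays bounded when $g_j$ varies, with $\omega\in\Omega$ and all other $g_l$ held fixed. In each case we apply (P) with $\mu=\mu_j$. By (A.5), it suffices to find $w_0+w_{j+1}-\lambda$ nonzero entries.

*Case $j=0$.* Let $G$ omit the first $\mu_0$ indices of the first block, which include $A$. In the parametrization by $(b,z_1,\ldots,z_k)$ we have $z_0=g_1b$, and the entries in $G$ do not involve $g_0$. So $\mathcal R_\omega|_G$ does not depend on $g_0$. It has dimension $p$ by (F1) and (F2), since $u$ can be read off at an index outside the blocks.

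The quantity $g_1b$ is a linear function of the entries in $B$. A direction with $g_1b\ne0$ has $b\ne0$ and $z_0\ne0$. It therefore has at least $(w_0-k)+(w_1-k^2)$ nonzero entries in $G$. By (P), $g_1\hat b$ is bounded.

To bound $g_1\hat a$, omit the first $\mu_0$ indices of the second block instead, and parametrize by $(a,z_1,\ldots,z_k)$. Now $z_0=z_1-g_1a$, and again $g_0$ does not appear. If $g_1a\ne0$, then $a\neq0$ and at least one of $z_0,z_1$ is nonzero. The same count applies.

*Case $1\le j\le k$.* Let $G$ omit the first $\mu_j$ indices of the block containing $E_j$. Parametrize by $(a,b,u)$ subject to (A.7). The vector $g_j$ enters (A.6) only at indices in $E_j$, so $\mathcal R_\omega|_G$ does not depend on $g_j$. It has dimension $p$, because $G$ contains $A$, $B$, and an index outside the blocks.

Let $j<k$, and consider a direction with $g_{j+1}a\ne0$. If $b\ne0$, it has at least $2(w_0-k)$ nonzero entries in $A\cup B$. If $b=0$, then $z_{j+1}\ne0$, and it has at least $(w_0-k)+(w_{j+1}-k^2)$ nonzero entries in $A\cup E_{j+1}$. Here $E_{j+1}\subset G$, since it lies in a different block from $E_j$. Both counts are at least $w_0+w_{j+1}-\lambda$. So (P) bounds $g_{j+1}\hat a$, and in the same way $g_{j+1}\hat b$.

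For $j=k$, apply (P) to each coordinate of $a$ and of $b$. Fact (F1) provides $w_0-k\ge w_0+w_{k+1}-\lambda$ nonzero entries. The claim is proved.

Let $K_j$ be the supremum of $F_j$ over $g_j$, taken to be 0 if no $g_j$ gives a point of $\Omega$. We have shown that $K_j$ is a finite function of $(g_l)_{l\ne j}$.

**4. Making the bounds locally uniform.** We use two standard facts (Kechris 1995, Theorem 21.6 and Proposition 8.26). A projection of a Borel subset of a Euclidean space has the Baire property. A nonmeager set with the Baire property contains all of some nonempty open set except a meager subset.

For each integer $C\ge1$, the set $\{K_j>C\}$ is a projection of a Borel set, so $\{K_j\le C\}$ has the Baire property. The latter sets cover the space. By Baire's theorem, one of them is nonmeager in any given nonempty open set.

Call a product $U_0\times\cdots\times U_k$ of nonempty open subsets of $\mathbb R^{k+1}$ a *box*. The product of a meager set with $U_j$ is meager, so we obtain the following.

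(Q) *Given a box and an index $j$, one can shrink the factors other than $U_j$, and choose $C_j\ge1$, so that $F_j\le C_j$ at all points of $\Omega$ in the new box outside a meager set.*

**5. Choice of $\omega$.** We shall choose positive numbers $\eta_0,\ldots,\eta_{k-1}$ and put

$$\psi_0=0,\qquad\psi_{j+1}=(g_j-\psi_j)/\eta_j .$$

Thus $\psi_j$ is a continuous function of $g_0,\ldots,g_{j-1}$ alone. We shrink a box in stages $j=0,\ldots,k$, starting from the whole space. At the beginning of stage $j$ we require that $\psi_j(\omega)\in U_j$ for all $\omega$ in the box. This is true for $j=0$.

At stage $j$, first apply (Q). The requirement still holds, because $U_j$ is unchanged. Then pick a point $\omega^*=(g_0^*,\ldots,g_k^*)$ of the box.

If $j<k$, choose $0<\eta_j\le1/(C_j+1)$ so small that $\psi_j(\omega^*)+\eta_jg_{j+1}^*\in U_j$, and replace $g_j^*$ by this vector. Then $\psi_{j+1}(\omega^*)=g_{j+1}^*\in U_{j+1}$. By continuity we can shrink $U_0,\ldots,U_j$ around $g_0^*,\ldots,g_j^*$ so that $\psi_{j+1}\in U_{j+1}$ throughout the box.

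If $j=k$, replace $g_k^*$ by $\psi_k(\omega^*)\in U_k$. Shrink the box around $\omega^*$ so that $\|g_k-\psi_k\|<1/C_k$ throughout.

By Baire's theorem, the final box contains a point $\omega\in\Omega$ outside the $k+1$ exceptional meager sets. At this point $F_j\le C_j$ for all $j$.

**6. The contradiction.** By (A.7), one of the vectors $\hat a(\omega)$ and $\hat b(\omega)$, say $\xi$, satisfies $|(g_0-\psi_0)\xi|\ge1$. Suppose that $|(g_j-\psi_j)\xi|\ge1$ for some $j<k$. Then

$$|\psi_{j+1}\xi|\ge1/\eta_j\ge C_j+1,\qquad\text{whereas}\qquad|g_{j+1}\xi|\le C_j .$$

Hence $|(g_{j+1}-\psi_{j+1})\xi|\ge1$. By induction,

$$1\le|(g_k-\psi_k)\xi|\le\|g_k-\psi_k\|\,C_k<1,$$

which is impossible. ∎

### Proof of Theorem 2

Apply Lemma 2 with $w_0=2^kq$ and $w_j=(2^k-2^{j-1})q$ for $1\le j\le k+1$. Then $w_0\le N$, $w_k=2^{k-1}q>k^2$, and $w_{k+1}=0$, as required. We have

$$w_0+w_1=(2-2^{-k})w_0,\qquad w_0+w_{j+1}=2w_j\quad(1\le j\le k).$$

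For the index $j$ provided by the lemma, $m=w_j$ therefore satisfies

$$f_T(m)\ge(3-2^{-k})m-\lambda>0 .$$

Definition (2.6) now supplies $X$ and $c$. For this pair,

$$\frac{\epsilon_c^*(T,X)}{\epsilon_c^{\max}(X)}\le\frac{2m}{d_c(X)}\le\frac{2}{3-2^{-k}-\lambda/m}.$$

For fixed $p$ we have $m\ge n/8-O(1)$, which gives the upper bound in (2.5). The lower bound follows from Lemma 1 and Corollary 1. ∎

### Proof of Theorem 3

Put $\Delta=[N/(k+1)]+k^2+1$. Since $2k+1\le p\le2k+2$,

$$\Delta+\lambda\le\frac{n}{4(k+1)}+2k^2+k+1\le\frac n{2p}+p^2 .$$

Start with $m_1=N$. Given $m_l\ge1$, we choose $0\le m_{l+1}<m_l$ such that

$$m+m_l+m_{l+1}\le f_T(m)+\Delta+\lambda\qquad(m_{l+1}<m\le m_l). \tag{A.8}$$

If $m_l\le k^2$, take $m_{l+1}=0$. The left side of (A.8) is then at most $2k^2\le\Delta+\lambda$.

If $m_l>k^2$, apply Lemma 2 with $w_j=\max(m_l-j\Delta,\ k^2+1)$ for $0\le j\le k$. Here $w_0=m_l$, and $w_j-w_{j+1}\le\Delta$ for every $j$. (For $j=k$, use $(k+1)\Delta\ge N$ and $\Delta\ge k^2+1$.) Take the index $j$ provided by the lemma and put $m_{l+1}=w_j-1$. Then $w_{j+1}\ge m_{l+1}-\Delta$, so (2.7) implies (A.8).

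The construction ends when it reaches 0, and it yields a chain. Every $m$ with $1\le m\le N$ lies in one of the ranges in (A.8), and there $m^+=m_l$ and $m^-=m_{l+1}$. This proves the second inequality of the theorem. The first follows from Theorem 1(a). ∎
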